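# Two Samples per Class Suffice for Bias-Corrected Diagonal Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Summary.** The bias-corrected diagonal quadratic rule (BQDA) of Huang, Tong, and Zhao needs four training samples in every class. In this article, we ask how many are really needed, and what unbiased scores cost in accuracy. Four samples are necessary for unbiased scores, but two are necessary and sufficient for reliable classification. We correct the likelihood ratio score by a digamma constant and show that its expectation is smallest at the true class, however unbalanced the design. The resulting rule has no tuning parameter. It attains the minimax error exponent up to an absolute constant, in every dimension and for all class sizes from two upward, with no bounds on the means or variances. BQDA does not: at fixed class sizes its error is at least polynomially large in settings where that of the new rule is exponentially small. The results allow correlated features and extend to block-diagonal and full quadratic discriminant analysis.

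**Key words:** Bias correction; Diagonal discriminant analysis; Fair score; Large p small n; Likelihood ratio; Minimax error exponent.

## 1. Introduction

Diagonal discriminant rules are standard tools when features far outnumber samples (Dudoit, Fridlyand, and Speed, 2002; Bickel and Levina, 2004). Their plug-in scores carry a bias that depends on the class size and accumulates over the $p$ features. Following Moran and Murphy (1979), Huang, Tong, and Zhao (2010) replaced these scores by unbiased estimators, and Pang, Tong, and Ng (2013) did the same for block-diagonal rules. The same estimators arise in forecast verification (Siegert et al., 2019; Leutbecher and Baran, 2024).

The quadratic version, BQDA, requires four training samples per class. For this reason Huang et al. (2010) had to remove one class from their brain tumor study. Does the requirement come from the classification problem or from unbiasedness? And once it is met, is the unbiased rule efficient?

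Existing theory does not settle either question. Let $m$ be the smaller of two class sizes. Aoshima and Yata (2019), who also allow nonnormal data, proved that the diagonal quadratic rule with *known* variances is consistent when the signal is of larger order than $1+(p/m)^{1/2}$ and the eigenvalues are bounded. With estimated variances, their result covers a signal of order $p^{1/2}$ in regimes such as $m/p\to\infty$. Other work on quadratic rules uses sparsity or a rare and weak signal model (Cai and Zhang, 2021; Wang, Wu, and Yao, 2021), or lets the class sizes grow with $p$ (Yang and Cheng, 2018). At fixed class sizes, consistency is known for some distance-based and nonparametric rules (Aoshima and Yata, 2019; Roy, Ray Choudhury, and Dutta, 2022). Sharp boundaries are known for sparse mean shifts with a common variance (Ingster, Pouet, and Tsybakov, 2009). We know of no matching error bounds when every feature has its own unknown mean and variance in each class.

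In this article, we give such bounds. With $\delta$ a version of the Bhattacharyya distance, the minimax error for independent features has exponent of order
$$\frac{\delta^2}{\delta+p/m}\qquad\text{for all } p\geqslant1,\ m\geqslant2,\ \delta>0 .$$
Expressions of this shape are familiar for mean shifts (Fan and Fan, 2008; see also Gerber, Han, and Polyanskiy, 2023). What is new is that it survives arbitrary unknown variances, each estimated with as little as one degree of freedom. It is attained by a bias-corrected likelihood ratio rule, and not by BQDA.

Section 2 sets the notation. Section 3 introduces the new scores, and Section 4 studies their prediction accuracy. Section 5 discusses limitations. All proofs are in the appendices.

## 2. Diagonal and Block-Diagonal Discriminant Analysis

For $k=1,\dots,K$, we observe independent samples $x_{k,1},\dots,x_{k,n_k}$ from $N_p(\mu_k,\Sigma_k)$. An independent observation $y$ from one of the classes is to be classified. Accuracy is measured by the class-weighted accuracy (CWA), the average of the $K$ per-class accuracies. Probabilities are taken over both $y$ and the training data.

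With equal priors, the true diagonal score is
$$d_k^Q(y)=\sum_{i=1}^p\{(y_i-\mu_{ki})^2/\sigma_{ki}^2+\ln\sigma_{ki}^2\}.$$
BQDA minimizes over $k$ its unbiased estimator
$$\tilde d_k^Q(y)=\sum_{i=1}^p\left\{\frac{n_k-3}{n_k-1}\frac{(y_i-\hat\mu_{ki})^2}{\hat\sigma_{ki}^2}+\ln\hat\sigma_{ki}^2\right\}-p\left\{\frac1{n_k}+\Psi\Big(\frac{n_k-1}2\Big)-\ln\frac{n_k-1}2\right\}.$$
Here $\hat\mu_{ki}$ and $\hat\sigma_{ki}^2$ are the sample means and variances, and $\Psi$ is the digamma function.

More generally, fix a partition of the features into $q$ blocks of sizes $b_h\leqslant b$. The diagonal case is $b=1$, and a single block gives full quadratic discriminant analysis. A subscript $h$ denotes restriction to block $h$. The diagonal blocks $\Sigma_{k,h}$ are assumed nonsingular, but $\Sigma_k$ need not be. Blocks may be dependent, and $\kappa\geqslant1$ denotes a number such that
$$\Sigma_k\preceq\kappa\,\mathrm{diag}(\Sigma_{k,1},\dots,\Sigma_{k,q})\quad\text{for all }k. \tag{1}$$
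For independent blocks we may take $\kappa=1$. When $b=1$, $\kappa$ bounds the largest eigenvalue of each correlation matrix.

For two classes $k$ and $l$, the Bhattacharyya distance in block $h$ is $V_h+M_h$, where
$$V_h=\frac12\ln\frac{|(\Sigma_{k,h}+\Sigma_{l,h})/2|}{|\Sigma_{k,h}|^{1/2}|\Sigma_{l,h}|^{1/2}},\qquad M_h=\frac14(\mu_{k,h}-\mu_{l,h})^T(\Sigma_{k,h}+\Sigma_{l,h})^{-1}(\mu_{k,h}-\mu_{l,h}).$$
With $m=\min(n_k,n_l)$, we define the separation
$$\delta_{kl}=\sum_{h=1}^q\{V_h+m\ln(1+M_h/m)\}. \tag{2}$$
The logarithm reflects the Student tails caused by estimating variances. If every $M_h\leqslant m$, it changes the sum of the Bhattacharyya distances by a factor between $\ln2$ and 1.

Unless stated otherwise, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3. Bias-Corrected Likelihood Ratio Scores

Consider a block of size $d$ and a sample $x=(x_1,\dots,x_n)$ with $n>d$. Let $W=\sum_i(x_i-\bar x)(x_i-\bar x)^T$, and let $W^+$ be the same matrix after $y$ has been added to the sample. Up to a constant, adding $y$ increases minus twice the maximized log likelihood by $(n+1)\ln|W^+|-n\ln|W|$. We center this quantity and define
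$$s(y;x)=\ln|W|+(n+1)\ln\Big\{1+\frac n{n+1}(y-\bar x)^TW^{-1}(y-\bar x)\Big\}-c_{n,d}, \tag{3}$$
where
$$c_{n,d}=\sum_{j=1}^d\Big\{\Psi\Big(\frac{n-j}2\Big)+\ln2\Big\}+(n+1)\Big\{\Psi\Big(\frac n2\Big)-\Psi\Big(\frac{n-d}2\Big)\Big\}-d .$$
Let $d_k^R(y)$ be the sum of (3) over the blocks, computed from the sample of class $k$. The *bias-corrected likelihood ratio rule* (BLR) assigns $y$ to $\arg\min_kd_k^R(y)$. In the diagonal case,
$$d_k^R(y)=\sum_{i=1}^p\left[\ln\{(n_k-1)\hat\sigma_{ki}^2\}+(n_k+1)\ln\Big\{1+\frac{n_k(y_i-\hat\mu_{ki})^2}{(n_k^2-1)\hat\sigma_{ki}^2}\Big\}\right]-p\,c_{n_k,1}.$$
This score is defined for $n_k\geqslant2$ and tends to $d_k^Q(y)$ as $n_k\to\infty$. The rule is invariant under affine changes of coordinates within each block.

The likelihood ratio criterion itself is classical (Anderson, 1958; Das Gupta, 1965). It is close to the predictive score of Geisser (1964), which has the multiplier $n$ in place of $n+1$. Sums of log-transformed $t$ statistics were used for testing means by Hu, Tong, and Genton (2019). The property we need is that the expected score is smallest at the true class. Ferro (2014) calls such scores *fair*.

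THEOREM 1.

*(i) If $n_k\leqslant3$, no statistic is unbiased for $d_k^Q(y)$ for all $y$ and all means and variances.*

*(ii) Suppose all class sizes exceed $b$ and $y$ is from class $k$. Then, for every $l$,*
$$E\,d_l^R(y)\geqslant E\,d_k^R(y)=\sum_{h=1}^q\ln|\Sigma_{k,h}|+p .$$
*Equality holds if and only if $\delta_{kl}=0$.*

*(iii) If the multiplier $n+1$ of the second logarithm in (3) is replaced by any other number, the inequality in (ii) fails for some pair of classes of size $n$, whatever the constant $c_{n,d}$.*

The proof is given in Appendix A. Part (i) is a standard completeness argument, included to show that BQDA cannot be extended to smaller classes. Part (ii) shows that the effect of an unbalanced design can nevertheless be removed. By part (iii), no additive correction does this for the predictive score.

## 4. Prediction Accuracy

Our main result is a finite-sample error bound.

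THEOREM 2. *Suppose that all class sizes are at least $2b$ and that (1) holds. If $y$ is from class $k$, then for $l\ne k$ and $m=\min(n_k,n_l)$,*
$$Pr\{d_l^R(y)\leqslant d_k^R(y)\}\leqslant\exp\left\{-\frac{c\,\delta_{kl}^2}{\kappa(\delta_{kl}+pb/m)}\right\}.$$

The proof is given in Appendix B. Summing over $l$ bounds the error in class $k$. The rule uses neither $\delta_{kl}$ nor $\kappa$.

From now on let $K=2$ and $m=n_1\leqslant n_2$. Let $\mathcal P(\delta,\kappa)$ be the set of parameters satisfying (1) and $\delta_{12}\geqslant\delta$. The next result shows that the dependence of Theorem 2 on each of $\delta$, $\kappa$, $p$, $b$, and $m$ is optimal.

THEOREM 3. *Suppose that all $q$ blocks have size $b$, that $m\geqslant2b$, and that $\kappa\in\{1,\dots,q\}$. For every $\delta>0$ and every classification rule,*
$$\sup_{\mathcal P(\delta,\kappa)}(1-CWA)\geqslant\frac14\exp\left\{-\frac{C\,\delta^2}{\kappa(\delta+pb/m)}\right\}.$$

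The proof is given in Appendix C. Under these conditions, CWA can tend to one uniformly over $\mathcal P(\delta,\kappa)$ if and only if
$$\frac{\delta}{\kappa+(\kappa pb/m)^{1/2}}\to\infty,$$
and BLR then achieves this. For independent features and two samples per class, the threshold is $p^{1/2}$. For two unrestricted covariance matrices and $m\geqslant2p$, it is $1+p/m^{1/2}$.

There is also a comparison at individual parameter values. Suppose that the blocks are independent, every $M_h\leqslant m$, and the Bhattacharyya distance $B=\sum_h(V_h+M_h)$ is at least $pb/m$. Then BLR has error at most $e^{-cB}$. The Bayes rule with known parameters has error at least $e^{-2B}/4$, by (C1) below. So in this range, estimating all the parameters costs only a constant factor in the exponent.

We finally show that BQDA has no such guarantee, and that two samples cannot be reduced to one.

THEOREM 4. *Let $b=1$.*

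*(i) For $4\leqslant n_1\leqslant n_2$ there is $c'>0$, depending only on $n_1$ and $n_2$, such that for all $p$ and all $0<\delta\leqslant p$, BQDA satisfies*
$$\sup_{\mathcal P(\delta,1)}(1-CWA)\geqslant\frac{c'p}{\max(\delta,p^{2/3})^{(n_1-1)/2}} .$$

*(ii) If $n_1=1$, then for any $n_2$, any $p$, and any rule,*
$$\inf_{\delta>0}\ \sup_{\mathcal P(\delta,1)}(1-CWA)>0 .$$

The proof is given in Appendix D. Table 1 compares part (i) with Theorem 2. The weakness of BQDA is that one very small sample variance can outweigh all the other features.

**Table 1.** *Worst-case value of $1-CWA$ for independent features and fixed class sizes*

| Smaller class size | Separation $\delta$ | BQDA | BLR |
|---|---|---|---|
| 2 or 3 | $p$ | not available | $\leqslant e^{-cp}$ |
| 4 | $p^{2/3}$ | $\geqslant c'$ | $\leqslant e^{-cp^{1/3}}$ |
| $n_1\geqslant4$ | $p$ | $\geqslant c'p^{-(n_1-3)/2}$ | $\leqslant e^{-cp}$ |

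One sample per class is enough to beat chance (Bleakley and Ramdas, 2026). Part (ii) says that it is not enough for any fixed rule to become uniformly accurate as the classes move apart. With two samples, BLR does become uniformly accurate.

## 5. Discussion

To classify well in an unbalanced design, the expected scores need only be ordered correctly. Unbiasedness is one way to secure this ordering. It requires estimating $1/\sigma^2$, which causes both the four-sample requirement and the heavy tails. The corrected likelihood ratio score secures the ordering with two samples and has exponential tails.

Several limitations remain. The exponent is determined only up to absolute constants, and we report no numerical study. In particular, we do not claim that BLR beats BQDA at every parameter value. As with BQDA, the correction relies on normality and on features chosen independently of the training data. For blocks with $b<m<2b$, Theorem 1 applies but we have not determined the optimal exponent. This range is empty in the diagonal case.

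## Appendix A

*Proof of Theorem 1*

(i) It is enough to treat $n_k=3$. We may also take $p=1$, by making the other features independent with fixed parameters and averaging over them. A second difference in $y$ of an unbiased score gives an unbiased estimator of $1/\sigma^2$. By sufficiency we may write it as $f(\bar x,W)$.

For fixed $\sigma$, $\bar x$ is complete for $\mu$ and independent of $W\sim\sigma^2\chi_2^2$. Hence
$$\int_0^\infty f(u,w)e^{-w/(2\sigma^2)}\,dw=2$$
for almost every $u$, with absolute convergence. Choose $u$ for which this holds at all of $\sigma=1,1/2,1/3,\dots$. By dominated convergence the integral tends to zero along this sequence, a contradiction.

(ii) We first derive a representation of the score in one block. An affine map of all the data adds the same constant to (3) and to the log determinant of the covariance matrix of $y$. We may therefore assume
$$y\sim N(0,I_d),\qquad x_i\sim N(\Delta,D^{-1}),\qquad D=\mathrm{diag}(r_1,\dots,r_d).$$
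The matrix $W_0=D^{1/2}WD^{1/2}$ is standard Wishart with $n-1$ degrees of freedom. The vector $\epsilon=\sqrt n\,D^{1/2}(\bar x-\Delta)$ is standard normal, and $W_0$, $\epsilon$, and $y$ are independent. The vector $Z=\{n/(n+1)\}^{1/2}D^{1/2}(y-\bar x)$ has coordinates $a_j+\sqrt{v_j}\,\xi_j$, where
$$a_j=-\Big(\frac{nr_j}{n+1}\Big)^{1/2}\Delta_j,\qquad v_j=\frac{nr_j+1}{n+1},\qquad\xi_j=\frac{\sqrt{nr_j}\,y_j-\epsilon_j}{\sqrt{nr_j+1}} .$$

As in the derivation of Hotelling's distribution, $w=Z^TZ/(Z^TW_0^{-1}Z)$ is $\chi^2_{n-d}$ and independent of $(y,\epsilon)$. Enlarging the probability space, write $w=\xi_{d+1}^2+\dots+\xi_n^2$, with $\xi_1,\dots,\xi_n$ independent standard normal. Set $v_j=1$ and $a_j=0$ for $j>d$, and put
$$T=\sum_{j=1}^n\xi_j^2,\qquad T'=\sum_{j=1}^n(a_j+\sqrt{v_j}\,\xi_j)^2,\qquad R=(n+1)\ln\frac Tw-(T-w).$$
Then $1+Z^TW_0^{-1}Z=T'/w$ and $c_{n,d}=E\ln|W_0|+ER$. Hence
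$$s(y;x)-y^Ty=N_1+N_2+N_3+Q, \tag{A1}$$
where
$$N_1=\ln|W_0|-E\ln|W_0|,\qquad N_2=R-ER,\qquad N_3=\sum_{j=1}^d(\xi_j^2-y_j^2),$$
$$Q=(n+1)\ln\frac{T'}T-\sum_{j=1}^d\ln r_j .$$

The $N_i$ have mean zero, so $Es(y;x)=d+EQ$. If the two distributions agree, then $Q=0$. It remains to show that $EQ>0$ otherwise.

Let $T''=\sum_jv_j\xi_j^2$. By the Poisson mixture form of the noncentral chi-square law, $T'$ has the law of $T''+X$. Here $X=\sum_jv_j\chi^2_{2\Pi_j}$ has independent summands and is independent of $T''$, and $\Pi_j$ is Poisson with mean $a_j^2/(2v_j)$. The weights $\beta_j=\xi_j^2/T$ sum to one and have mean $1/n$. Therefore
$$EQ=(n+1)E\ln\Big(1+\frac X{T''}\Big)+(n+1)E\Big(\ln\sum_j\beta_jv_j-\sum_j\beta_j\ln v_j\Big)+\sum_{j=1}^dA_j, \tag{A2}$$
where $A_j=(1+1/n)\ln v_j-\ln r_j$.

The first term is nonnegative, and it is positive unless $\Delta=0$. The second term and each $A_j$ are nonnegative by concavity of the logarithm, and $A_j>0$ unless $r_j=1$. Summing over the blocks proves (ii).

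(iii) Let the multiplier be $\gamma$, and take $\Delta=0$ and $r_1=\dots=r_d=r$. Up to a constant, the expected score is $\gamma E\ln T''-d\ln r$. Its derivative at $r=1$ is $d\{\gamma/(n+1)-1\}$. Unless $\gamma=n+1$, some $r$ near 1 gives a smaller expected score than $r=1$. ∎

## Appendix B

*Proof of Theorem 2*

Consider first one block with $n\geqslant2d$, in the notation of Appendix A. Put $g(z)=\ln\cosh(z/2)$. The two parts of the Bhattacharyya distance are
$$V=\frac12\sum_{j=1}^dg(\ln r_j),\qquad M=\frac14\sum_{j=1}^d\frac{r_j\Delta_j^2}{1+r_j}.$$
Let $J=V+n\ln(1+M/n)$ and $Y=s(y;x)-y^Ty$.

Apply Hölder's inequality to the four terms in (A1), and use Lemmas 1 and 2 below. For small $t\geqslant0$ this gives $\ln Ee^{-tY}\leqslant-ctJ+Ct^2(J+d^2/n)$. Hence there is an absolute $t_0>0$ such that
$$\ln Ee^{-tY}\leqslant-ctJ+Ct^2d^2/n,\qquad0\leqslant t\leqslant t_0 .$$
If $x$ and $y$ are from the same class, then $Q=J=0$. In that case Lemma 2 also gives $\ln Ee^{tY}\leqslant Ct^2d^2/n$.

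Now let $X_h$ be the score of class $l$ minus that of class $k$ in block $h$. The term $y^Ty$ cancels in this difference. Since $n\ln(1+M/n)$ increases with $n$, the Cauchy–Schwarz inequality gives
$$\ln Ee^{-tX_h}\leqslant-ct\{V_h+m\ln(1+M_h/m)\}+Ct^2b_h^2/m,\qquad0\leqslant t\leqslant t_0/2 .$$

To combine the blocks we use Theorem 1(i) of Chen, Dafnis, and Paouris (2015). It states that if jointly normal vectors $G_1,\dots,G_q$ have a joint covariance matrix at most $\kappa$ times its block-diagonal part, then
$$E\prod_hf_h(G_h)\leqslant\prod_h\{Ef_h(G_h)^\kappa\}^{1/\kappa}$$
for all nonnegative measurable $f_h$. Let $G_h$ collect block $h$ of $y$ and of the two training samples. The covariance condition follows from (1). Taking $f_h=e^{-tX_h/\kappa}$ and using $\sum_hb_h^2\leqslant pb$, we obtain
$$Pr\Big(\sum_hX_h\leqslant0\Big)\leqslant\exp\{-(ct\delta_{kl}-Ct^2pb/m)/\kappa\}.$$
The theorem follows on taking $t$ to be a small absolute multiple of $\delta_{kl}/(\delta_{kl}+pb/m)$. ∎

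In the lemmas, $\|\cdot\|_\nu$ is the $L^\nu$ norm, and $\asymp$ denotes equality up to absolute constant factors.

LEMMA 1. *If $n\geqslant2d$ and $0\leqslant t\leqslant1/12$, then $\ln Ee^{-tQ}\leqslant-ctJ+Ct^2(J+1/n)$.*

*Proof.* We have $g(z)\asymp\min(z^2,|z|)$, and therefore
$$g(z+z')\leqslant C\{g(z)+g(z')\}. \tag{B1}$$
Since $\ln r_j=(1+1/n)\ln v_j-A_j$ and $a_j^2/(1+v_j)=r_j\Delta_j^2/(r_j+1+2/n)$, we also have
$$V\leqslant C\sum_{j=1}^d\{g(\ln v_j)+A_j\},\qquad2M\leqslant\sum_j\frac{a_j^2}{1+v_j}\leqslant4M. \tag{B2}$$

*Step 1: a bound for all $J$.* Let $Q^\circ=n\ln(T'/T)-\sum_j\ln v_j$, so that $Q=(1+1/n)Q^\circ+\sum_jA_j$. With $\alpha=n/4$,
$$T^\alpha\leqslant(n/e)^\alpha e^{T/4},\qquad(T')^{-\alpha}=\frac{4^{-\alpha}}{\Gamma(\alpha)}\int_{-\infty}^\infty\exp(\alpha z-e^zT'/4)\,dz .$$
For $\xi\sim N(0,1)$ and $\lambda>0$, direct integration gives
$$\lambda^{1/4}E\exp\Big\{\frac{\xi^2-(u+\sqrt\lambda\,\xi)^2}4\Big\}=\exp\Big\{-\frac{g(\ln\lambda)}2-\frac{u^2}{4(1+\lambda)}\Big\}.$$
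Apply this in each coordinate with $\lambda=e^zv_j$ and $u=e^{z/2}a_j$. Stirling's bound $\alpha^\alpha e^{-\alpha}/\Gamma(\alpha)\leqslant\sqrt n$ then yields
$$Ee^{-Q^\circ/4}\leqslant\sqrt n\int_{-\infty}^\infty e^{-F(z)}dz,\qquad F(z)=\frac12\sum_{j=1}^ng(z+\ln v_j)+\frac14\sum_{j=1}^d\frac{a_j^2}{e^{-z}+v_j}.$$

The last $n-d$ of the $v_j$ equal one, and $n-d\geqslant n/2\geqslant d$. By (B1) and (B2),
$$F(z)\geqslant c\Big\{ng(z)+\sum_jg(\ln v_j)+e^{-|z|}M\Big\}.$$
Let $L=\ln(1+M/n)$. If $|z|\leqslant1+L/2$, then $e^{-|z|}M\geqslant2ne^{-1}\sinh(L/2)\geqslant nL/e$. Otherwise $g(z)\geqslant cL$. So $e^{-|z|}M$ may be replaced by $nL$ in the last display, after decreasing $c$. As $\int e^{-cng(z)}dz\leqslant C/\sqrt n$, we obtain
$$Ee^{-Q^\circ/4}\leqslant C\exp\Big[-c\Big\{\sum_jg(\ln v_j)+nL\Big\}\Big].$$

Put $t_1=n/\{4(n+1)\}\in[1/6,1/4]$. Then $t_1Q=Q^\circ/4+t_1\sum_jA_j$, and (B2) gives $Ee^{-t_1Q}\leqslant Ce^{-cJ}$. By Jensen's inequality there are absolute constants $C_1>1$ and $c_1>0$ such that
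$$Ee^{-Q/6}\leqslant C_1e^{-c_1J}. \tag{B3}$$

Let $J_0=2c_1^{-1}\ln C_1$. If $J\geqslant J_0$, Jensen's inequality and (B3) give $\ln Ee^{-tQ}\leqslant-3c_1tJ$ for $0\leqslant t\leqslant1/6$, which proves the lemma.

From now on let $J<J_0$. Then $M$, $|\ln r_j|$, and $|\ln v_j|$ are bounded by absolute constants, and
$$J\asymp\sum_j(v_j-1)^2+\sum_ja_j^2 .$$

*Step 2: $EQ\geqslant cJ$.* The logarithm is strongly concave on a fixed compact interval containing all the $v_j$. Thus
$$\ln\sum_j\beta_jv_j-\sum_j\beta_j\ln v_j\geqslant c\sum_{i,j}\beta_i\beta_j(v_i-v_j)^2 .$$
Keep only the pairs $j\leqslant d<i$, for which $E\beta_i\beta_j=1/\{n(n+2)\}$. This shows that the second term of (A2) is at least $c\sum_j(v_j-1)^2$.

For the first term, we may assume $\Delta\ne0$. We have $EX=\sum_ja_j^2$ and $\mathrm{var}(X)=4\sum_jv_ja_j^2$, so $EX^2\leqslant C\,EX$. Also $ET''\leqslant Cn$. Jensen's inequality in $T''$ and the bound $(n+1)\ln\{1+u/(n+1)\}\geqslant\ln(1+u)$ show that the first term is at least $E\ln(1+cX)$. By the Cauchy–Schwarz inequality,
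$$E\ln(1+cX)\geqslant E\frac{cX}{1+cX}\geqslant\frac{c(EX)^2}{EX+cEX^2}.$$
This is at least an absolute multiple of $\sum_ja_j^2$.

*Step 3: $\|Q\|_4^2\leqslant C(J+1/n)$.* For $n<40$, the inequalities $\ln w\leqslant\ln T\leqslant T$ and $\ln w\leqslant\ln T'\leqslant T'$ give $\|Q\|_4\leqslant C$, which suffices.

For $n\geqslant40$ we have $n-d\geqslant20$, so $\|1/w\|_8\leqslant C/n$. Write $T'-T=S+S'$, where
$$S=\sum_j(v_j-1),\qquad S'=\sum_j\{(v_j-1)(\xi_j^2-1)+2a_j\sqrt{v_j}\,\xi_j+a_j^2\}.$$
Then $|S|\leqslant C\sqrt{dJ}$, and Rosenthal's inequality gives $\|S'\|_{16}\leqslant C\sqrt J$.

By the mean value theorem, $\ln(T'/T)=(S+S')/T^*$ for some $T^*$ between $T$ and $T'$. In particular, $T^*\geqslant w$ and $\|n+1-T^*\|_{16}\leqslant C\sqrt n$. Now
$$Q=(S+S')\frac{n+1-T^*}{T^*}+S'+\sum_{j=1}^d\Big(r_j-1-\ln r_j-\frac{r_j-1}{n+1}\Big).$$
By Hölder's inequality with exponents 16, 16, and 8, the first term has $L^4$ norm at most $C\sqrt{dJ/n}$. The last sum is at most $C(J+\sqrt{dJ}/n)$ in absolute value. Hence $\|Q\|_4\leqslant C\sqrt J$.

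*Step 4.* Use $e^{-u}\leqslant1-u+u^2\max(1,e^{-u})/2$ and the Cauchy–Schwarz inequality. For $0\leqslant t\leqslant1/12$,
$$Ee^{-tQ}\leqslant1-tEQ+\tfrac12t^2\|Q\|_4^2\,(1+Ee^{-Q/6})^{1/2}.$$
Steps 2 and 3, together with (B3), complete the proof. ∎

LEMMA 2. *If $n\geqslant2d$ and $|t|\leqslant c$, then $\ln Ee^{tN_i}\leqslant Ct^2(J+d^2/n)$ for $i=1,2,3$.*

*Proof.* We use the bounds $\Psi'(u)\leqslant C/u$ and $|\Psi''(u)|\leqslant C/u^2$ for $u\geqslant1/4$.

*The term $N_1$.* The determinant $|W_0|$ is distributed as a product of independent $\chi^2_{n-j}$ variables, $j=1,\dots,d$. So for $|t|\leqslant1/4$, the cumulant generating function of $N_1$ has second derivative $\sum_j\Psi'\{(n-j)/2+t\}\leqslant Cd/n$.

*The term $N_3$.* The summands are independent. Each is the product of the independent normal variables $\xi_j-y_j$ and $\xi_j+y_j$, which gives
$$Ee^{tN_3}=\prod_{j=1}^d\Big(1-\frac{4t^2}{nr_j+1}\Big)^{-1/2}.$$
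We have $1/(nr_j+1)\leqslant2/n$ if $r_j\geqslant1/2$, and $1/(nr_j+1)\leqslant Cg(\ln r_j)$ otherwise. Thus $\ln Ee^{tN_3}\leqslant Ct^2(d/n+V)$ for $|t|\leqslant1/4$.

*The term $N_2$.* We use two standard facts about a centered variable $N$ (Boucheron, Lugosi, and Massart, 2013, Section 2.4 and Theorem 2.3). In each, the constants in the conclusion depend only on those in the hypothesis.

(a) If $\ln Ee^{tN}\leqslant Ct^2\tau$ for $|t|\leqslant c$, then $\|N\|_\nu\leqslant C(\sqrt{\tau\nu}+\nu)$ for all $\nu\geqslant1$.

(b) Conversely, these moment bounds imply $\ln Ee^{tN}\leqslant Ct^2(\tau+1)$ for $|t|\leqslant c$.

Put $\Lambda=\ln(T/w)$, $f(u)=u-1+e^{-u}$, and $\beta=f'(\Lambda)=1-w/T$. Then
$$R=(n+1)f(\Lambda)+\beta(n+1-T).$$
Since $w/T$ has a beta distribution, the cumulant generating function of $\Lambda$ is, up to a constant,
$$\ln\Gamma\{(n-d)/2-t\}-\ln\Gamma(n/2-t).$$
Its derivative at zero is at most $Cd/n$, and its second derivative is at most $Cd/n^2$ for $|t|\leqslant n/8$. By (a),
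$$n\|\Lambda-E\Lambda\|_\nu\leqslant C(\sqrt{d\nu}+\nu),\qquad n\|\Lambda\|_\nu\leqslant C(d+\nu).$$
As $0\leqslant\beta\leqslant\min(1,\Lambda)$, we get $\|\beta\|_{2\nu}\leqslant C\min\{1,(d+\nu)/n\}$. Fact (a) also gives $\|n+1-T\|_{2\nu}\leqslant C(\sqrt{n\nu}+\nu)$.

For an independent copy $(\tilde\Lambda,\tilde\beta)$, we have $|f(\Lambda)-f(\tilde\Lambda)|\leqslant(\beta+\tilde\beta)|\Lambda-\tilde\Lambda|$. Symmetrizing the first term of $R$ and applying the Cauchy–Schwarz inequality to both terms, we obtain
$$\|N_2\|_\nu\leqslant C\min\{1,(d+\nu)/n\}(\sqrt{n\nu}+\nu).$$

Let $\tau=d^2/n$. Treating $\nu\leqslant n$ and $\nu>n$ separately gives $\|N_2\|_\nu\leqslant C(\sqrt{\tau\nu}+\nu)$. Taking $\nu=4$ in the last display gives $\|N_2\|_4^2\leqslant C\tau$. If $\tau\geqslant1$, fact (b) finishes the proof. If $\tau<1$, fact (b) bounds $Ee^{2|tN_2|}$ by a constant for small $|t|$, and then
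$$Ee^{tN_2}\leqslant1+\tfrac12t^2\|N_2\|_4^2\,(Ee^{2|tN_2|})^{1/2}\leqslant1+Ct^2\tau .\qquad∎$$

## Appendix C

*Proof of Theorem 3*

Draw the parameters from a prior on $\mathcal P(\delta,\kappa)$. Let $P$ and $P'$ be the laws of all the data when $y$ is from class 1 and class 2, respectively. By Lemmas 2.3 and 2.6 of Tsybakov (2009), the prior mean of $1-CWA$ is at least
$$\frac12\int\min(dP,dP')\geqslant\frac14\max\Big\{\Big(\int\sqrt{dP\,dP'}\Big)^2,\ e^{-KL(P,P')}\Big\}, \tag{C1}$$
where $KL$ is the Kullback–Leibler divergence.

Divide the blocks into $q'=\lceil q/\kappa\rceil\leqslant2q/\kappa$ independent groups, each consisting of at most $\kappa$ identical copies of one block. Then (1) holds, and the data amount to $q'$ independent blocks. All means will be zero, and each block of class 2 will be $N(0,I_b)$. Put $\eta=\delta/q$. Since
$$\frac{\delta^2}{\delta+pb/m}\geqslant\frac q2\min\Big(\eta,\frac{m\eta^2}{b^2}\Big),$$
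it suffices to prove two lower bounds on the error, where $c_0$ is an absolute constant:

(i) $\frac14\exp(-2q'\eta)$, for every $\eta$;

(ii) $\frac14\exp(-Cq'm\eta^2/b^2)$, when $\eta\leqslant c_0b^2/m$.

For (i), let each block of class 1 be $N(0,\sigma^2I_b)$, with $\sigma$ chosen so that $V_h=\eta$. Then $\int\sqrt{dP\,dP'}=e^{-q'\eta}$, and (C1) applies.

For (ii), let each block of class 1 be $N(0,I_b+\varepsilon O)$, with $O$ drawn independently for each group. If $b=1$, $O$ is a random sign. If $b\geqslant2$, let
$$O=\begin{pmatrix}0&U\\U^T&0\end{pmatrix},$$
where $U$ is a uniformly distributed orthogonal matrix of order $\lfloor b/2\rfloor$. Add a zero row and column when $b$ is odd.

At least $b/2$ eigenvalues of $O$ are $\pm1$, and any other is zero. So $V_h\geqslant c_2b\varepsilon^2$ for $\varepsilon\leqslant1/2$, with $c_2$ absolute. Take $\varepsilon^2=\eta/(c_2b)$ and $c_0=c_2/2$. Then $\varepsilon^2\leqslant b/(2m)\leqslant1/4$, and the prior is supported on $\mathcal P(\delta,\kappa)$.

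In one block, let $P_i$ be the marginal law of $i$ observations from class 1, and let $\Phi_i$ be the law of $i$ standard normal vectors. Put $H_i=KL(P_i,\Phi_i)$. By the chain rule,
$$KL(P,P')=q'KL(P_{m+1},P_m\otimes\Phi_1)=q'(H_{m+1}-H_m).$$
The increment $H_{i+1}-H_i$ is the expected divergence from $\Phi_1$ of the conditional law of one observation given $i$ others. By exchangeability and convexity of $KL$, it is nondecreasing in $i$. Hence, with $\tilde O$ an independent copy of $O$,
$$m(H_{m+1}-H_m)\leqslant H_{2m}\leqslant\ln\int\Big(\frac{dP_{2m}}{d\Phi_{2m}}\Big)^2d\Phi_{2m}=\ln E|I_b-\varepsilon^2O\tilde O|^{-m}.$$
The last equality is a Gaussian integral. Expanding the logarithm gives
$$-\ln|I_b-\varepsilon^2O\tilde O|\leqslant\varepsilon^2\mathrm{tr}(O\tilde O)+b\varepsilon^4 .$$

For $b\geqslant2$, $\mathrm{tr}(O\tilde O)$ has the law of $2\,\mathrm{tr}\,U$. The moment $E(\mathrm{tr}\,U)^j$ is the dimension of the space of orthogonally invariant tensors of order $j$. This space is spanned by the pairings of the $j$ indices (Weyl, 1939). So the odd moments vanish, and the even moments are at most those of $N(0,1)$. It follows that $E\exp\{\lambda\,\mathrm{tr}(O\tilde O)\}\leqslant e^{2\lambda^2}$, a bound that also holds for $b=1$. Therefore
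$$H_{m+1}-H_m\leqslant(2m+b)\varepsilon^4\leqslant Cm\eta^2/b^2,$$
and (C1) gives (ii). ∎

## Appendix D

*Proof of Theorem 4*

(i) In this part, constants may depend on $n_1$ and $n_2$. Let the features be independent, each $N(0,1)$ in class 1 and $N(\Delta,1)$ in class 2. Choose $\Delta$ so that $\delta_{12}=\delta$. Then
$$\Delta^2=8m\{e^{\delta/(pm)}-1\}\leqslant16\delta/p\leqslant16 .$$
Let $y$ be from class 1. By unbiasedness,
$$\tilde d_1^Q(y)-\tilde d_2^Q(y)=\sum_{i=1}^pX_i-p\Delta^2,$$
where the $X_i$ are independent, identically distributed, and centered. BQDA errs whenever $\sum_iX_i>16\delta$.

For $u\geqslant1$ we have
$$Pr(|X_i|>u)\leqslant Cu^{-3/2},\qquad Pr(X_i>u)\geqslant cu^{-(n_1-1)/2}. \tag{D1}$$
Both bounds use the fact that $Pr(\chi^2_\nu\leqslant z)$ is of order $z^{\nu/2}$ for $0<z\leqslant1$. For the first, each quadratic term is a squared normal variable divided by an independent scaled chi-square variable with at least three degrees of freedom, and the logarithmic terms have exponential tails. For the second, $X_i>u$ on the event
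$$|y_i-\hat\mu_{1i}|\geqslant1,\quad|y_i-\hat\mu_{2i}|\leqslant1,\quad1\leqslant\hat\sigma_{2i}^2\leqslant2,\quad\hat\sigma_{1i}^2\leqslant1/(Cu),$$
provided $C$ is large enough.

Split each $X_i$ at $|X_i|=u$ and center both parts. By (D1), the bounded part has variance at most $Cu^{1/2}$, and the other part has first absolute moment at most $Cu^{-1/2}$. The inequalities of Chebyshev and Markov give
$$Pr\Big(\sum_{j\ne i}X_j<-u\Big)+Pr\Big(\max_{j\ne i}X_j>2u\Big)\leqslant Cpu^{-3/2}.$$

Take $u=C_2\max(\delta,p^{2/3})$, with $C_2\geqslant16$ so large that this bound is at most $1/2$. The $p$ events
$$\Big\{X_i>2u,\ \max_{j\ne i}X_j\leqslant2u,\ \sum_{j\ne i}X_j\geqslant-u\Big\}$$
are disjoint, and each implies an error. By independence and (D1), each has probability at least $cu^{-(n_1-1)/2}$. Summing over $i$ proves (i).

(ii) Let $\pi_0$ be the probability that the rule chooses class 1 when all observations are $N(0,I_p)$. If $\pi_0=0$, the rule chooses class 2 almost everywhere. Then $CWA=1/2$ whenever both covariance matrices are nonsingular.

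Suppose $\pi_0>0$. Let class 2 be $N(0,I_p)$. Let class 1 be $N(\mu,\sigma^2I_p)$, where $\sigma<1$ and $\mu$ is drawn from $N\{0,(1-\sigma^2)I_p\}$. The single training observation from class 1 is then marginally $N(0,I_p)$. When $y$ is from class 2, all the data are therefore independent $N(0,I_p)$ vectors.

So the error in class 2, averaged over $\mu$, equals $\pi_0$. For each $\sigma$, some $\mu$ thus gives $1-CWA\geqslant\pi_0/2$. Finally, $\delta_{12}\geqslant p\,g(\ln\sigma^2)/2$, which tends to infinity as $\sigma\to0$. ∎
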